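# O(log² n) Rounds of Mod-2 Cuts Imply the First Chvátal–Gomory Closure of Set Covering, Packing and Partitioning Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gentile, Ventura and Weismantel proved that iterated mod-2 cuts produce the integer hull of a bounded system. We study how many rounds of these cuts are needed to imply all cuts of the first Chvátal–Gomory closure. For 0/1 programs in $n$ variables whose constraints are clauses, set packing inequalities, or equations with integer coefficients of absolute value at most $\Delta$, we show that $\log\Delta+O(\log^2 n)$ rounds suffice, whatever the denominators of the multipliers. Some set covering systems require $\Omega(\log^2 n)$ rounds. As a consequence of the upper bound, every bounded integer program of encoding length $N$ has a polynomial-size reformulation, with the same linear relaxation, in which $O(\log^2 N)$ rounds imply the first closure. Without new variables, a single knapsack constraint can require $\Omega(n)$ rounds, even after exponentially many valid inequalities are added. Finally, implying the second closure of a 0/1 system of equations with small coefficients can require $n^{\Omega(1)}$ rounds.

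*Key words:* Integer Programming, Mod-2 cuts, Chvátal–Gomory closure, Extended formulations.

## 1. Introduction

The integer hull of a rational polytope is reached after finitely many rounds of integer rounding [4, 11]. Already the first round is powerful. Optimizing over the resulting closure is $\mathcal{NP}$-hard [7], and its cuts may use multipliers with exponentially large denominators even when the constraint matrix has 0/1 entries.

The simplest rounding cuts are the mod-2 cuts of Caprara and Fischetti [3], whose multipliers are $0$ or $\frac12$. They include many classical inequalities and can be separated effectively in practice [14]. Gentile, Ventura and Weismantel [9] showed that, for a system with explicit bounds on the variables, repeated mod-2 cuts recover every rounding cut. Their proof uses a number of rounds that grows with the denominator of the cut, and they point to a large increase in the number of rounds as the price of their theorem. For 0/1 variables, Buss and Clote [2] had shown that division by two simulates general cutting plane proofs with polynomial overhead. To our knowledge, no bound better than polynomial was known for the number of mod-2 rounds needed to imply the first closure.

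We show that this number is polylogarithmic for many of the basic formulations of combinatorial optimization, and we determine its order in the worst case. We also show that every bounded integer program can be rewritten so that the same bound applies.

It is convenient to identify an inequality with its slack. A *form* is a function $g(z)=c^Tz+d$ with $c\in\mathbb Z^n$ and $d\in\mathbb Z$. A *system* $S$ is a finite set of forms, called its *rows*, and $\mathcal P(S)=\{z\in\mathbb R^n: s(z)\ge0\text{ for all }s\in S\}$. The *first closure* of a rational polytope $\mathcal P$ is

$$\mathcal P'=\{z : g(z)\ge0\text{ for every form } g \text{ with } g>-1\text{ on }\mathcal P\},$$

and its second closure is $\mathcal P''=(\mathcal P')'$. Throughout, $n\ge2$ and logarithms are to base two.

**Definition 1.1.** *The first mod-2 closure $S^{(1)}$ consists of $S$ and all forms $h$ such that $2h$ or $2h+1$ is the sum of a subset of $S$. We put $S^{(0)}=S$ and $S^{(t)}=(S^{(t-1)})^{(1)}$.*

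In [9] repeated rows are kept. By Lemma 2.1 below, this makes no difference to the polyhedra $\mathcal P(S^{(t)})$.

**Definition 1.2.** *A literal is a form $z_j$ or $1-z_j$. A clause is a form $\ell_1+\dots+\ell_r-1$, where $r\geq1$ and the $\ell_i$ are literals of distinct variables. A row $s$ of $S$ is narrow if $s\le1$ on $\mathcal P(S)$. The system $S$ is combinatorial if it contains all $2n$ literals and each of its rows is narrow or a clause.*

Set packing inequalities are narrow, and so are the two rows that make up an equation. Set covering inequalities are clauses. Further examples of combinatorial systems are the clique relaxation of the stable set problem, the triangle relaxation of the max cut problem, and the subtour relaxation of the asymmetric traveling salesman problem in cut form.

Our main result is the following. It does not depend on the number of rows.

**Theorem A.** *Let $S$ be a combinatorial system in $n$ variables, in which the coefficients of the variables have absolute value at most $\Delta$. Then $\mathcal P(S^{(t)})\subseteq\mathcal P(S)'$ for some $t\le\log\Delta+O(\log^2n)$.*

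**Theorem B.** *Let $\mathcal P=\{x: Ax\le b,\ 0\le x\le v\}$ have integer data of encoding length $N$. One can compute in polynomial time a system $S$ and an integer matrix $\pi$ with the following properties: $\pi\mathcal P(S)=\mathcal P$, the map $\pi$ is a bijection between the integer points of the two polytopes, and $\pi\mathcal P(S^{(t)})\subseteq\mathcal P'$ for some $t=O(\log^2N)$.*

In particular, if $\mathcal P'$ is the integer hull, then $O(\log^2N)$ rounds on the reformulation produce that hull. Three lower bounds mark the limits of these results.

**Theorem C.**

(a) *There are set covering systems in $n$ variables that need $\Omega(\log^2n)$ rounds of mod-2 cuts to imply their first closure.*

(b) *For even $n\ge4$ there is a 0/1 knapsack relaxation $\mathcal P\subseteq\mathbb R^n$ such that every system of fewer than $e^{n/16}$ rows in the same variables, valid for $\mathcal P\cap\mathbb Z^n$, needs $n/8-O(\log n)$ rounds to imply $\mathcal P'$.*

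(c) *There are systems of equations and 0/1 bounds in $n$ variables, with $\Delta\le n$, that need $\Omega(n^{1/8})$ rounds to imply their second closure.*

The effect of additional variables on cutting planes is studied in [1, 6], mainly for split cuts. Linear extended formulations that approximate the first closure of packing problems are given in [8]. Theorem B differs in that it implies the closure exactly and uses a few rounds of mod-2 cuts to do so.

Several of our tools have antecedents. Treating large weights one scale at a time recalls the simulation of threshold gates in [10]. Section 3 uses recursive doubling as in [15], and Lemma 2.3 adapts the classical derivation of clique inequalities in logarithmically many rounds. The lower bounds follow the method of [5], which exhibits points that survive each round. The proof of Theorem C(b) applies an approximate version of the hiding sets of [13] to the strict version of the lexicographic constraint studied in [12].

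Section 2 collects properties of iterated mod-2 closures. Section 3 proves Theorems A and B, and Section 4 proves Theorem C.

## 2. Properties of iterated mod-2 closures

For a system $S$, let $G_t$ be the set of all nonnegative integer combinations of the rows of $S^{(t)}$ and the constant $1$. This set is closed under addition, it is contained in $G_{t+1}$, and its members are nonnegative on $\mathcal P(S^{(t)})$. Working with $G_t$ avoids the need to generate copies of rows.

**Lemma 2.1.** *If $g$ is a form and $2^kg+2^k-1\in G_t$, then $g\in G_{t+k}$.*

*Proof:* Let $k=1$, and write $2g+1=m_0+\sum_s m_ss$, where $s$ ranges over $S^{(t)}$ and all coefficients are in $\mathbb Z_+$. The sum of the rows with $m_s$ odd has an even linear part. It therefore equals $2h+e$ with $h\in S^{(t+1)}$ and $e\in\{0,1\}$. Comparing constant terms shows that $m_0+e$ is odd, and

$$g=h+\sum_s\lfloor m_s/2\rfloor s+\frac{m_0+e-1}2\in G_{t+1}.$$

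The general case follows by induction from $2^kg+2^k-1=2(2^{k-1}g+2^{k-1}-1)+1$. □

From now on in this section, $S$ contains all literals, $\mathcal P=\mathcal P(S)$ is nonempty, and $\Delta$ bounds the absolute values of the coefficients of the variables. By linear programming duality, every form $g$ can be written as

$$g=\min_{\mathcal P}g+\sum_i\lambda_is_i \tag{1}$$

with at most $n$ rows $s_i\in S$ and positive multipliers $\lambda_i$. We call $1+\min_{\mathcal P}g$ the *margin* of $g$. The first closure is defined by the forms of positive margin. Those whose margin is not too small are derived quickly.

**Lemma 2.2.** *If $g$ has margin at least $\delta>0$ and $2^k\delta>n^2\Delta$ with $k\in\mathbb Z_+$, then $g\in G_k$.*

*Proof:* With the notation of (1), consider the form

$$h=2^kg-\sum_i\lfloor2^k\lambda_i\rfloor s_i=2^k\min_{\mathcal P}g+\sum_i\varphi_is_i,\qquad 0\le\varphi_i<1.$$

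On $\mathcal P$ we have $h\ge-2^k(1-\delta)$. The linear part of $h$ has $\ell_1$-norm at most $n^2\Delta$, so $h>-2^k$ on all of $[0,1]^n$. The minimum of $h$ over the cube is an integer, hence $h+2^k-1$ is nonnegative on the cube.

A form that is nonnegative on the cube is a nonnegative integer combination of literals and $1$. Therefore $2^kg+2^k-1\in G_0$, and Lemma 2.1 applies. □

The difficulty is that margins can be exponentially small.

**Example 2.1.** Take disj oint blocks $B_0,\dots,B_{L-1}$ of $w$ binary variables each, and write $z(B)=\sum_{v\in B}z_v$. Consider the bounds $0\le z\le1$ and the clauses

$$z(B_0)\ge1,\qquad z(B_{i})\ge z_v\quad(1\le i<L,\ v\in B_{i-1}). \tag{2}$$

The minimum of $z(B_{L-1})$ over the relaxation is $w^{-(L-1)}$. So $z(B_{L-1})\ge1$ is valid for the first closure, but Lemma 2.2 spends more than $(L-1)\log w$ rounds on it. □

The next lemma shrinks the coefficient in an inequality $y\le2^aZ$. Its cost is small if $y$ is narrow or a clause.

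**Lemma 2.3.** *Let $a\in\mathbb Z_+$, and suppose that $Z$ and $2^aZ-y$ belong to $G_t$.*

(i) *If $1-y\in G_t$, then $Z-y\in G_{t+a}$.*

(ii) *If $y$ is a clause, then $nZ-y\in G_{t+a+\lceil2\log n\rceil}$.*

*Proof:* Part (i) follows from Lemma 2.1 and the identity

$$2^a(Z-y)+2^a-1=(2^aZ-y)+(2^a-1)(1-y).$$

For (ii), let $y=\ell_1+\dots+\ell_r-1$. For nonempty $I\subseteq\{1,\dots,r\}$ put

$$f_I=(|I|-1)Z+1-\sum_{j\in I}\ell_j .$$

We show by induction on $i$ that $f_I\in G_{t+a+i}$ whenever $|I|<2+(3/2)^i$.

If $|I|=1$, then $f_I$ is a literal. If $I=\{j,j'\}$, put $y'=\ell_j+\ell_{j'}-1$. Both $y-y'$ and $1-y'$ are sums of literals, so (i) gives $f_I=Z-y'\in G_{t+a}$. This settles $i=0$.

If $|I|\ge3$, partition $I$ into three sets $I_1,I_2,I_3$ whose sizes differ by at most one. Then $|I\setminus I_j|-2\le\frac23(|I|-2)$ and

$$2f_I+1=Z+f_{I\setminus I_1}+f_{I\setminus I_2}+f_{I\setminus I_3}.$$

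Lemma 2.1 completes the induction. Finally, $f_{\{1,\dots,r\}}=(r-1)Z-y$ and $r\le n\le(3/2)^{2\log n}$. Adding a multiple of $Z$ proves (ii). □

## 3. Proof of the main theorem

A cut of tiny margin hides a chain of implications. If the cut fails by one unit, then the row with the largest multiplier must be tight. The row with the next multiplier must then be tight, and so on, until a contradiction appears. We first derive all links of this chain simultaneously, and then shorten the chain by doubling.

Let $S$ be combinatorial with $\mathcal P=\mathcal P(S)\ne\emptyset$, and let $g$ have positive margin. Put $y_0=g+1$, which is positive on $\mathcal P$. By (1),

$$y_0=\lambda_1y_1+\dots+\lambda_qy_q,\qquad\lambda_1\ge\dots\ge\lambda_q>0,\quad q\le n+1, \tag{3}$$

where one of the forms $y_1,\dots,y_q$, say $y_p$, is the constant $1$ and the others are rows of $S$. Define

$$Z_j=y_0+y_1+\dots+y_j,\qquad C=(n+1)^2,$$

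and let $k$ be the least integer with $2^k>Cn^2\Delta$. By Lemma 2.2, every form of margin at least $1/C$ lies in $G_k$. This includes all forms that are nonnegative on $\mathcal P$. In particular it includes each $Z_j$, and it includes $1-y_j$ whenever $y_j$ is a narrow row or the constant $1$.

**Lemma 3.1.** *For $1\le l\le q$ we have $CZ_{l-1}-y_l\in G_k$.*

*Proof:* Put $\lambda_0=-1$ and $\alpha_j=\lambda_j/(C\lambda_l)$, so that $\sum_{j=0}^q\alpha_jy_j=0$. Let $R=\sum_{j\ge l}\alpha_jy_j$. For $j\ge l$ we have $0<\alpha_j\le\alpha_l=1/C$, and $0\le y_j\le n$ on $\mathcal P$. Hence

$$y_l/C\le R\le n(n+1)/C\le1-1/C\quad\text{on }\mathcal P.$$

Consider the form

$$h=\sum_{j=0}^{l-1}\lceil\alpha_j\rceil y_j=\sum_{j=0}^{l-1}(\lceil\alpha_j\rceil-\alpha_j)y_j-R .$$

On $\mathcal P$ it satisfies $-R\le h\le Z_{l-1}-R$. The first inequality shows that $h$ has margin at least $1/C$. The second shows that $h'=C(Z_{l-1}-h)-y_l$ is nonnegative on $\mathcal P$. So $h,h'\in G_k$, and $CZ_{l-1}-y_l=Ch+h'\in G_k$. □

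**Theorem 3.1.** *If $S$ is combinatorial, then $\mathcal P(S^{(t)})\subseteq\mathcal P(S)'$ for*

$$t=k+(a+a')\lceil\log(n+1)\rceil+a=\log\Delta+O(\log^2n),$$

*where $a=\lceil3\log C\rceil$ and $a'=\lceil2\log n\rceil$.*

*Proof:* We may assume $\mathcal P\neq\emptyset$. We show that every $g$ of positive margin lies in $G_t$. Put $t_r=k+r(a+a')$. We claim that

$$CZ_j-y_l\in G_{t_r}\qquad\text{whenever }0\le j<l\le q\text{ and }l-j\le2^r. \tag{4}$$

For $r=0$ this is Lemma 3.1. Assume (4) for $r$, and let $2^r<l-j\le2^{r+1}$. Put $j'=j+2^r$. Then

$$(CZ_{j'}-y_l)+C\sum_{i=j+1}^{j'}(CZ_j-y_i)=(C+2^rC^2)Z_j-y_l,$$

and all terms on the left belong to $G_{t_r}$.

Since $2^r\le n$, we have $C+2^rC^2\le C^3\le2^a$. Adding a multiple of $Z_j$ gives $2^aZ_j-y_l\in G_{t_r}$. The form $y_l$ is a narrow row, the constant $1$, or a clause. So Lemma 2.3 places $Z_j-y_l$ or $nZ_j-y_l$ in $G_{t_{r+1}}$. Adding a multiple of $Z_j$ once more proves (4) for $r+1$.

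Now take $r=\lceil\log(n+1)\rceil$, $j=0$ and $l=p$. We obtain $Cy_0-1\in G_{t_r}$, and hence $2^ay_0-1\in G_{t_r}$. Lemma 2.3(i), with $y=1$, yields $g=y_0-1\in G_{t_r+a}$. □

This proves Theorem A. To treat an arbitrary bounded system, we write all slacks in binary and perform the arithmetic with carries.

*Proof of Theorem B:* Choose $L=O(N)$ such that the slack of every inequality of $\mathcal P$ is at most $2^L-1$ on the box $0\le x\le v$. Set each slack equal to $\sum_{i<L}2^i\xi_i$, using $L$ new variables in $[0,1]$ for that slack. The slack of $x_j\ge0$ is $x_j$ itself, so $x$ becomes an integer linear function of the new variables and can be eliminated.

We obtain a system of equations in a vector $\xi\in[0,1]^M$, with $M$ polynomial in $N$. Its solution set maps onto $\mathcal P$, and its integer points correspond bijectively to those of $\mathcal P$.

Let $\alpha^T\xi=\beta$ be one of the equations. For some $J=O(N)$, the binary digits of its coefficients give a decomposition

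$$\alpha^T\xi-\beta=\sum_{i<J}2^id_i(\xi),$$

in which all coefficients and constant terms of the forms $d_i$ lie in $\{0,\pm1\}$. Replace the equation by

$$\kappa_i+d_i(\xi)=2\kappa_{i+1}\quad(0\le i<J),\qquad\kappa_0=\kappa_J=0. \tag{5}$$

Summing (5) with weights $2^i$ gives back the original equation. Conversely, if $\xi$ satisfies that equation, then (5) has the unique solution

$$\kappa_i=\sum_{j<i}2^{j-i}d_j(\xi)=-\sum_{j\ge i}2^{j-i}d_j(\xi).$$

The first expression shows that $|\kappa_i|\le M+1$. The second shows that $\kappa_i$ is integral when $\xi$ is. We may therefore replace each $\kappa_i+M+1$, for $0<i<J$, by a binary expansion in $\lceil\log(2M+3)\rceil$ further variables in $[0,1]$.

The resulting system $S$ consists of equations and 0/1 bounds, so it is combinatorial. Its number of variables and the magnitude of its coefficients are polynomial in $N$. Let $\pi$ be the map that recovers $x$. If $g$ is a form with $g>-1$ on $\mathcal P$, then $g\circ\pi$ is a form with $g\circ\pi>-1$ on $\mathcal P(S)$. Hence $\pi(\mathcal P(S)')\subseteq\mathcal P'$, and Theorem 3.1 completes the proof. □

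## 4. Proof of the lower bounds

All three proofs rest on an immediate consequence of Definition 1.1:

$$\text{every }\sigma\in S^{(t+1)}\text{ satisfies }\sigma\ge-\tfrac12\text{ on }\mathcal P(S^{(t)}). \tag{6}$$

We begin by showing that the square of the logarithm in Theorem A is necessary.

**Theorem 4.1.** *Let $k\ge5$ and $K=2^k$. Let $S$ be the system of Example 2.1 with $L=2K$ and $w=K(k^2+1)$. Then $\mathcal P(S^{(k^2)})\not\subseteq\mathcal P(S)'$. The same holds for a set covering system with $2Lw$ variables.*

*Proof:* A *staircase* is a point

$$z=\sum_{i=0}^{L-1}\frac{\chi(A_i)}{d_0d_1\cdots d_i},$$

where $\chi(A_i)$ is the incidence vector of a set $A_i\subseteq B_i$ and all $d_i\ge1$. For a power of two $\ell\le K$, let $F(\ell,D,\omega)$ be the set of staircases in which all $|A_i|\ge\omega$ and

- $d_i\le K$ if $i$ is an even multiple of $\ell$,
- $d_i\le D$ if $i$ is an odd multiple of $\ell$,
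- $d_i=1$ for all other $i$.

From (2) we see that $F(1,K,K)\subseteq\mathcal P(S)$. Moreover, $F(\ell,1,\omega)=F(2\ell,K,\omega)$ for $\ell\le K/2$. We claim that, for $\ell\le K/2$ and $D\ge1$,

$$F(\ell,2D,\omega)\subseteq\mathcal P(S^{(t)})\ \Longrightarrow\ F(\ell,D,\omega+K)\subseteq\mathcal P(S^{(t+1)}). \tag{7}$$

Write $F=F(\ell,2D,\omega)$ and fix $\sigma\in S^{(t+1)}$, so that $\sigma\ge-\frac12$ on $F$. We prove $\sigma(z)\ge0$ for $z\in F(\ell,D,\omega+K)$ by induction on the number of indices with $d_i>1$. If there is none, then $z\in F$ is integral and the assertion follows.

Otherwise let $i$ be the first such index, and put $c=\sum_{j<i}\chi(A_j)$. The point $z$ is a convex combination of $c$ and the staircase obtained by setting $d_i=1$. By induction we are done if $\sigma(c)\ge0$. As $c$ is integral, we may thus assume $\sigma(c)\le-1$.

If $i$ is an odd multiple of $\ell$, doubling $d_i$ gives the point $\hat z=(c+z)/2\in F$. Hence $\sigma(z)=2\sigma(\hat z)-\sigma(c)\ge0$.

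If $i$ is an even multiple of $\ell$, then $i+\ell<L$. Let $V$ be the set of variables in $A_i\cup\dots\cup A_{i+\ell-1}$ that have a positive coefficient in $\sigma$. Each of them has value $1/d_i\ge1/K$ in $z$. If $|V|\ge K$, deleting $K$ of them from their sets gives a point $\hat z\in F$ with $\sigma(z)\ge\sigma(\hat z)+1>0$.

If $|V|<K$, delete all of them. This does not increase $\sigma$. Write the resulting point as $c+r+r'$, where $r$ is supported on $B_i,\dots,B_{i+\ell-1}$ and $r'$ on the later blocks. Then $\sigma(c+r)\le\sigma(c)\le-1$. Doubling $d_{i+\ell}$ gives $\hat z=c+r+r'/2\in F$, and

$$\sigma(z)\ge\sigma(c+r+r')=2\sigma(\hat z)-\sigma(c+r)\ge0.$$

This proves (7).

Applying (7) $k$ times for each of $\ell=1,2,4,\dots,K/2$ gives $F(K,K,w)\subseteq\mathcal P(S^{(k^2)})$. This set contains the staircase with $A_i=B_i$ for all $i$ and $d_0=d_K=K$. At that point $z(B_{L-1})=(k^2+1)/K<1$, so it lies outside $\mathcal P(S)'$.

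To obtain a set covering system $\bar S$, add binary variables $\bar z_v$ and the rows $z_v+\bar z_v\ge1$, and replace $1-z_v$ by $\bar z_v$ in the clauses (2). Substituting $\bar z=1-z$ turns each row of $\bar S$ into a member of $G_0$. By Lemma 2.1 and induction, it turns each row of $\bar S^{(t)}$ into a member of $G_t$. So $(z,1-z)\in\mathcal P(\bar S^{(k^2)})$ for the staircase above.

The form $z(B_{L-1})+\sum_v(z_v+\bar z_v-1)$ is positive on $\mathcal P(\bar S)$, hence at least $1$ on its first closure. At $(z,1-z)$ it is smaller than $1$. □

Since $\log(2Lw)=\Theta(k)$, Theorem C(a) follows. Next we show that the new variables in Theorem B cannot be replaced by additional rows.

**Theorem 4.2.** *Let $n=2d\ge4$ and*

$$\mathcal P=\Big\{(x,x')\in[0,1]^{2d}:\ \sum_{i=0}^{d-1}2^i(x_i-x_i')\ge1\Big\}.$$

*Let $S$ be a system in these variables with fewer than $e^{n/16}$ rows, all nonnegative on $\mathcal P_I=\operatorname{conv}(\mathcal P\cap\mathbb Z^n)$. Then $\mathcal P(S^{(t)})\not\subseteq\mathcal P'$ for every $t<n/8-\log(12n)$.*

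*Proof:* Let $\|s\|$ be the $\ell_1$-norm of the linear part of $s$, and put $\varepsilon=2^{-d/4}$. We may assume $12n\varepsilon<1$, since otherwise there is nothing to prove.

We first find a point $p$ with $p+[-\frac1{12},\frac1{12}]^n\subseteq\mathcal P_I$. The face of the cube with $(x_{d-1},x'_{d-1})=(1,0)$ lies in $\mathcal P_I$. Let $o$ be its center, and let $e_0,e_1$ be integer points of $\mathcal P$ whose leading pairs are $(0,0)$ and $(1,1)$. Take $p=\frac12o+\frac14e_0+\frac14e_1$. A perturbation of the leading pair is achieved by changing the weights of $e_0$ and $e_1$ by at most $\frac1{12}$ each. This leaves weight at least $\frac13$ on $o$ and moves every other coordinate by at most $\frac1{12}$. Moving $o$ within its face then allows any correction of size up to $\frac16$ in those coordinates. So $p$ is as required, and $s(p)\ge\|s\|/12$ for all $s\in S$.

Now let $u,u'\in\{0,1\}^d$ differ exactly in the positions $i_1>\dots>i_r$, where $r\ge d/4$. Let $m$ be the midpoint of $(u,u)$ and $(u',u')$. For $1\le h\le r$, obtain $m_h$ from $m$ by setting the pair at position $i_h$ to $(1,0)$ and the pairs at $i_{h+1},\dots,i_r$ to $(0,1)$. The point $m_h$ is an average of integer points in which $x$ and $x'$ agree above position $i_h$, so $m_h\in\mathcal P_I$.

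Combine the points $m_h$ with weights $2^{h-1}/(2^r-1)$. Each weight exceeds the sum of the preceding ones by $1/(2^r-1)$. The combination therefore differs from $m$ by at most $1/(2^{r+1}-2)\le\varepsilon$ in each coordinate. Hence $s(m)\ge-\varepsilon\|s\|$ for every $s\in S$, and $s$ cannot be below $-\varepsilon\|s\|$ at both $(u,u)$ and $(u',u')$.

By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. A greedy choice therefore gives at least $e^{d/8}>|S|$ vectors at pairwise distance at least $d/4$. For one of these vectors $u$, the point $c=(u,u)$ satisfies $s(c)\ge-\varepsilon\|s\|$ for all $s\in S$.

Put $z(\delta)=(1-\delta)c+\delta p$. The two estimates give $z(12\varepsilon)\in\mathcal P(S)$. Suppose that $z(\delta)\in\mathcal P(S^{(t)})$ with $2\delta\le1$, and let $\sigma\in S^{(t+1)}$. If $\sigma(c)\ge0$, then $\sigma(z(2\delta))\ge0$ because $\sigma(p)\ge0$. If $\sigma(c)\le-1$, then (6) gives $\sigma(z(2\delta))=2\sigma(z(\delta))-\sigma(c)\ge0$. So $z(2^t\cdot12\varepsilon)\in\mathcal P(S^{(t)})$ for all $t$ in the stated range.

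This point has $\ell_1$-distance less than $1$ from $c$. On the cube, the $\ell_1$-distance from $c$ is a form. It is positive on $\mathcal P$ because $c\notin\mathcal P$, so it is at least $1$ on $\mathcal P'$. □

It remains to treat the second closure. The obstruction is a chain of implications between forms with a wide range of values, to which Lemma 2.3 does not apply. We first analyze such a chain in general integer variables.

Fix $T\ge2$ and put $J=T+1$. For $0\le t\le T$ let $\rho_t=4-2t/T$ and $M_t=1+T(T-t)$. Let $U_t$ be the set of positive vectors $(u_0,\dots,u_J)$ for which some index $i\le J-t$ satisfies

$$1\le u_j/u_{j-1}\le\rho_t\ \ (1\le j\le i),\qquad1\le u_i\le M_t,\qquad t+1\le u_j\le2T+1-t\ \ (j>i).$$

Note that $U_{t+1}\subseteq U_t$.

**Lemma 4.1.** *Let $t<T$. If a form $g$ satisfies $g\ge-\frac12$ on $U_t$, then $g\ge0$ on $U_{t+1}$.*

*Proof:* Let $g=d+\sum_jc_ju_j$, and let $u\in U_{t+1}$ have index $i$. If $c_j\ne0$ for some $j>i$, then changing $u_j$ by one gives a point of $U_t$ at which $g$ is smaller by at least $1$. So we may assume that $c_j=0$ for $j>i$.

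Suppose $d\le-1$. Halve $u_0,\dots,u_i$ and give coordinate $i+1$ the old value of $u_i$. The resulting point $\hat u$ lies in $U_t$ with index $i+1$, and $g(u)=2g(\hat u)-d\ge0$.

Suppose $d\ge0$. Write $\rho=\rho_t$ and $\rho'=\rho_{t+1}$, and let

$$\mu(\tau)=\min\Big\{\sum_{j\le i}c_jv_j:\ v_i=1,\ \ 1\le v_j/v_{j-1}\le\tau\text{ for }1\le j\le i\Big\}.$$

If $\mu(\rho')\ge0$, then $g(u)\ge0$. Otherwise we claim that $\mu(\rho)\le-1/(2T)$.

The objective is affine in each ratio $v_{j-1}/v_j$. So $\mu(\rho')$ is attained at some $v$ all of whose ratios $v_j/v_{j-1}$ equal $1$ or $\rho'$. Let $h$ be the least index with $v_h=1$. Then $\mu(\rho')=\nu+\varphi$, where $\nu=c_h+\dots+c_i\in\mathbb Z$ and $\varphi=\sum_{j<h}c_jv_j$.

If $h=0$, then $\mu(\rho)\le\nu\le-1$. If $h>0$, replacing the ratio at $h$ by $1$ would multiply $\varphi$ by $\rho'$, so minimality forces $\varphi\ge0$. Hence $\nu\le-1$ and $\varphi<-\nu$. Replacing that ratio by $\rho$ instead gives

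$$\mu(\rho)\le\nu+\varphi\rho'/\rho\le\nu(1-\rho'/\rho)\le-1/(2T).$$

This proves the claim. The hypothesis on $U_t$ gives $d+M_t\mu(\rho)\ge-\frac12$. Therefore

$$g(u)\ge d+M_{t+1}\mu(\rho)=d+M_t\mu(\rho)-T\mu(\rho)\ge0.\qquad\square$$

**Theorem 4.3.** *For every $T\ge2$ there is a system $S$ of equations and 0/1 bounds, with $n=O(T^8)$ variables and $\Delta\le n$, such that $\mathcal P(S^{(T)})\not\subseteq\mathcal P(S)''$.*

*Proof:* Put

$$B=2T+1,\quad H=B(T^2+1),\quad K=4H+4,\quad D=4KT,\quad W=KD/2.$$

Define $s_0=u_J-1$ and $s_j=Bu_{j-1}-u_j$ for $1\le j\le J$. On $U_0$, all $u_j$ and $s_j$ take values in $[0,H]$.

Take blocks $X_0,\dots,X_J,Y_0,\dots,Y_J$ of $W$ binary variables each, and let $u_j$ stand for $z(X_j)-D$. The system $S$ consists of the bounds and the equations

$$z(Y_j)=D+(D+1)s_j\qquad(0\le j\le J).$$

It has $n=2(J+1)W=O(T^8)$ variables, and $\Delta\le(D+1)B\le n$. On $\mathcal P(S)$ we have $s_j>-1$. Hence on $\mathcal P(S)'$ all $s_j$ are nonnegative, which gives $u_0\ge B^{-J}>0$. Thus $u_0\ge1$ on $\mathcal P(S)''$.

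A *pattern of order* $r\le T$ fixes at most $2Kr\le D/2$ variables of each block to $0$ or $1$. Given a pattern $\phi$ and $u\in U_0$, let $z(u,\phi)$ be the point that agrees with $\phi$, has the block sums determined by $u$ and the equations, and is constant on the free variables of each block. All block sums lie in $[D,W-D]$. So every free variable takes a value in $[1/K,1-1/K]$, and $z(u,\phi)\in\mathcal P(S)$.

We show by induction that $z(u,\phi)\in\mathcal P(S^{(t)})$ for $u\in U_t$ and $\phi$ of order $T-t$. Let $u\in U_{t+1}$, let $\phi$ have order $T-t-1$, and let $\sigma\in S^{(t+1)}$. In each block, sort the free variables by their coefficients in $\sigma$. Fix the first $K$ to $1$ and the last $K$ to $0$. This gives a pattern $\psi$ of order $T-t$.

Consider one block. Let $\theta$ be the old value of its free variables. Let $\gamma^-$, $\gamma$ and $\gamma^+$ be the minimum, mean and maximum coefficient among the variables that remain free. The block sum is unchanged. So passing from $z(u,\phi)$ to $z(u,\psi)$ lowers the contribution of this block to $\sigma$ by at least

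$$K(1-\theta)(\gamma-\gamma^-)+K\theta(\gamma^+-\gamma)\ge\gamma^+-\gamma^-\ge0.$$

If $\gamma^+>\gamma^-$ in some block, then $\sigma(z(u,\phi))\ge\sigma(z(u,\psi))+1>0$ by (6).

Otherwise $\sigma$ has a single coefficient on the free variables of each block. Then $u'\mapsto\sigma(z(u',\psi))$ is a form in $u'$, and it is at least $-\frac12$ on $U_t$ by (6). Lemma 4.1 gives $\sigma(z(u,\phi))\ge\sigma(z(u,\psi))\ge0$. This completes the induction.

Finally, $U_T$ contains $(\frac12,1,T+1,\dots,T+1)$. So $\mathcal P(S^{(T)})$ contains a point with $u_0=\frac12$. □

Theorems 4.1 and 4.3 concern the given systems, and they do not exclude that other formulations of the same integer sets behave better. Two questions therefore remain open. One is whether a different polynomial-size reformulation improves the bound $O(\log^2N)$ of Theorem B. The other is whether some polynomial-size reformulation always reaches the second closure in polylogarithmically many rounds.
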